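# Opposite Bets Suffice: An Elementary Proof that the LDM Estimator is Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

The *least disagree metric* (LDM) scores an unlabeled sample by how little a classifier must change for its prediction on that sample to flip. Cho et al. (2024) proved a finite-sample error bound and asymptotic consistency for a Monte Carlo estimator of the LDM, using Rademacher complexity. This paper proves their theorem from first principles. A large estimation error forces one of $N+1$ sample means to deviate, where $N$ is the number of sampled hypotheses. Each deviation is controlled by multiplying two products, $\prod_i(1+\delta Z_i)$ and $\prod_i(1-\delta Z_i)$, and applying the AM–GM inequality. No concentration theorem is invoked and no moment generating function is estimated. With the same assumptions and sample size, the term $1/(CN)$ in the failure probability improves to $1/(CN)^7$, where $C$ is the number of classes.

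## 1 Introduction

Labels are expensive, and active learning tries to spend them on the samples from which a model will learn the most (Settles, 2009). A common rule is to query samples near the decision boundary, but for a deep network this distance is hard to compute. Cho et al. (2024) replace it with the least disagree metric (LDM), which they estimate from $N$ sampled hypotheses and $M$ unlabeled instances. Their main theorem says that the estimate is accurate once the hypotheses cover a near-optimal one and $M$ is large compared with $\log N$.

Their proof goes through empirical process theory. It quotes a uniform law of large numbers, bounds a Rademacher complexity by one-hot encoding and Massart's lemma, and passes to the limit in the Ky Fan metric. We know of no later published proof. One could shorten it by quoting Hoeffding's inequality, but the probabilistic work would then still sit inside a citation. Appendix A reviews these approaches and the origins of the ideas used here.

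This paper gives a short proof that carries out all of that work. Its contributions are:

- A self-contained proof of Theorem 1 of Cho et al. (2024), with a smaller failure probability. Its only probabilistic inequalities are the union bound and Markov's inequality.
- An algebraic derivation of the required tail bound, from a difference of squares and AM–GM.
- Two examples showing that neither the independence used in the proof nor an exponential tail bound can be dispensed with.

## 2 The LDM and Its Estimator

This section recalls the setting of Cho et al. (2024) and states the result.

### 2.1 Definition of LDM

Let $\mathcal H$ be a space of hypotheses $h:\mathcal X\to\mathcal Y$, where $C=|\mathcal Y|\ge2$, and let $\mathcal D_{\mathcal X}$ be a distribution on $\mathcal X$. The disagree metric (Hanneke, 2014) is
$$\rho(h_1,h_2):=\mathbb P_{X\sim\mathcal D_{\mathcal X}}[h_1(X)\ne h_2(X)].$$
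It satisfies the triangle inequality, because wherever two hypotheses differ, at least one of them differs from any third.

**Definition 1.** Fix $g\in\mathcal H$ and $\boldsymbol x_0\in\mathcal X$, and put $\mathcal H^{g,\boldsymbol x_0}:=\{h\in\mathcal H: h(\boldsymbol x_0)\ne g(\boldsymbol x_0)\}$. The **LDM** of $\boldsymbol x_0$ is
$$L(g,\boldsymbol x_0):=\inf_{h\in\mathcal H^{g,\boldsymbol x_0}}\rho(h,g).$$

### 2.2 Consistency of the Estimator

Let $\mathcal H_N\subseteq\mathcal H$ be a random set of $N$ hypotheses. We call the members of $\mathcal H_N^{g,\boldsymbol x_0}:=\mathcal H_N\cap\mathcal H^{g,\boldsymbol x_0}$ *candidates*. Draw $X_1,\dots,X_M$ i.i.d. from $\mathcal D_{\mathcal X}$, independently of $\mathcal H_N$. The estimator is
$$L_{N,M}(g,\boldsymbol x_0):=\min_{h\in\mathcal H_N^{g,\boldsymbol x_0}}\rho_M(h,g),\qquad \rho_M(h,g):=\frac1M\sum_{i=1}^M\mathbb I[h(X_i)\ne g(X_i)].$$

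The independence of $\mathcal H_N$ and the instances is tacit in the original proof, which treats $\mathcal H_N$ as a fixed class. The theorem is false without it (Appendix C.1). As in that proof, all events considered are taken to be measurable. A minimum or infimum over the empty set is $+\infty$, and logarithms are natural.

The three assumptions are those of Cho et al. (2024).

**Assumption 1.** $(\mathcal H,d_{\mathcal H})$ is a Polish metric space.

Beyond measurability, only the metric itself is used.

**Assumption 2.** There is $B>0$ such that $\rho(h,h')\le B\,d_{\mathcal H}(h,h')$ for all $h,h'\in\mathcal H$.

**Assumption 3 (Coverage).** There are deterministic $\alpha(N,\varepsilon)\ge0$ and $\beta(N)>0$ such that, for every $\varepsilon\in(0,1)$, both tend to $0$ as $N\to\infty$, and the event
$$\inf_{\substack{h^*\in\mathcal H^{g,\boldsymbol x_0}\\ \rho(h^*,g)\le L(g,\boldsymbol x_0)+\varepsilon}}\ \min_{h\in\mathcal H_N^{g,\boldsymbol x_0}} d_{\mathcal H}(h^*,h)\le\frac{\alpha(N,\varepsilon)}{B}\tag{1}$$
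has probability at least $1-\beta(N)$.

In words, some candidate is likely to lie near an $\varepsilon$-optimal hypothesis. The following theorem is proved in Appendix B.

**Theorem 1.** *Let $g\in\mathcal H$ and $\boldsymbol x_0\in\mathcal X$, and suppose Assumptions 1–3 hold. Let $\delta>0$ and $\varepsilon\in(0,1)$.*

*(i) For all $M,N\ge1$,*
$$\mathbb P\Big[\,|L_{N,M}(g,\boldsymbol x_0)-L(g,\boldsymbol x_0)|\le2\delta+\alpha(N,\varepsilon)+\varepsilon\Big]\ge1-(N+1)e^{-M\delta^2}-\beta(N).$$

*(ii) If $M>\frac8{\delta^2}\log(CN)$, this probability is at least*
$$1-\frac1{(CN)^7}-\beta(N)\ \ge\ 1-\frac1{CN}-\beta(N).$$

*(iii) If $\min(M,N)\to\infty$ with $M/\log(CN)\to\infty$, then $L_{N,M}(g,\boldsymbol x_0)\to L(g,\boldsymbol x_0)$ in probability.*

The weaker bound in (ii), together with (iii), is exactly Theorem 1 of Cho et al. (2024). Their corollary on the ranking of samples also follows, and its additive slack is not needed.

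**Corollary 1.** *Suppose the assumptions hold at both $\boldsymbol x_i$ and $\boldsymbol x_j$, and $L(g,\boldsymbol x_i)<L(g,\boldsymbol x_j)$. In the limit of Theorem 1(iii),*
$$\mathbb P\big[L_{N,M}(g,\boldsymbol x_i)<L_{N,M}(g,\boldsymbol x_j)\big]\to1.$$

## 3 The Opposite-Bets Argument

This section explains the idea of the proof and compares it with the alternatives.

### 3.1 Motivation

Two gamblers start with one unit each and stake a fraction $\delta$ of their wealth on opposite sides of $M$ fair bets $Z_i\in[-1,1]$. In each round the *product* of their fortunes is multiplied by $1-\delta^2Z_i^2\ge1-\delta^2$, so it can only shrink slowly. If the outcomes average more than $2\delta$, AM–GM shows that the loser's fortune shrinks at least twice as fast. The winner's fortune must then grow exponentially, and Markov's inequality says that this is exponentially unlikely in a fair game.

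Since the estimator is a minimum, $N+1$ such games suffice. One game for the best candidate rules out overestimation, and one game for each candidate rules out underestimation.

### 3.2 Comparison with Other Proofs

The table lists what each proof depends on once its citations are unfolded. The middle column is the standard finite-class argument, adapted to the LDM.

| Step | Cho et al. (2024) | Via Hoeffding's inequality | This paper |
|---|---|---|---|
| Concentration | Rademacher uniform law (symmetrization and bounded differences) | Exponential Markov inequality, Hoeffding's lemma, optimization of a parameter | Difference of squares, AM–GM, Markov's inequality |
| Many hypotheses | One-hot reduction and Massart's lemma | Union bound | Union bound |
| Passage to the limit | Inverses of $\alpha$ and $\beta$, Ky Fan metric | Direct | Direct |

The exponential function enters our proof only through $1-u\le e^{-u}$, to match the logarithm in the statement. The cost is a constant: Hoeffding's inequality would give $e^{-8M\delta^2}$ in part (i). Our exponent is already more than the original theorem requires.

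## 4 Conclusion

The error bound and consistency of the LDM estimator follow from the triangle inequality, a union bound, and a short algebraic tail estimate. The number of classes plays no role beyond $N+1\le CN$.

Like the original theorem, our result concerns a prescribed number of hypotheses. The practical algorithm of Cho et al. (2024) stops at a data-dependent time, and a coverage guarantee for that stopping rule would be a natural next step.

# Appendix

## A Related Work

*The LDM*, its estimator, the assumptions and the theorem are due to Cho et al. (2024), whose proof relies on Wainwright (2019, Chapter 4) and Massart (2000). Using the triangle inequality to turn coverage into a good candidate is also their idea.

*Minima of finitely many sample means* are routinely handled by a tail bound and a union bound, both in learning theory (Shalev-Shwartz and Ben-David, 2014, Chapter 4) and in sample average approximation (Kleywegt et al., 2002). Treating over- and underestimation of an optimal value separately is also standard; see, for example, Guigues et al. (2016). We claim no novelty for this reduction.

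*Betting products* $\prod_i(1\pm\delta Z_i)$ are the capital processes of Shafer and Vovk (2001, Chapter 3), whose argument is the closest precedent for our Lemma 1. They bound such a product from below through the second-order estimate $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, as do Kumon and Takemura (2005). Waudby-Smith and Ramdas (2024) combine bets of both signs to build confidence sets. We instead bound each product by means of its opposite, which removes the second-order estimate. We have not seen this step elsewhere, although something so short may be folklore.

*Chernoff–Hoeffding bounds* have many proofs, and the inequality in Lemma 1 is a weak form of that of Hoeffding (1963). Mulzer (2018) surveys five proofs. Four of them, including a calculus-free likelihood-ratio argument, yield a relative entropy exponent that must then be compared with a quadratic. The fifth uses differential privacy. AM–GM appears in some of these proofs for another purpose, namely to handle unequal means. Kuszmaul (2025) gives a combinatorial proof from a maximal inequality, a block decomposition and a counting bound.

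## B Proof of Theorem 1: Opposite Bets Give Consistency

Write $L$, $L_{N,M}$ and $\alpha$ for $L(g,\boldsymbol x_0)$, $L_{N,M}(g,\boldsymbol x_0)$ and $\alpha(N,\varepsilon)$.

**Part (i).** Condition on a value of $\mathcal H_N$ for which (1) holds. By independence, the $X_i$ are still i.i.d. with law $\mathcal D_{\mathcal X}$. The left side of (1) is finite, so a candidate exists. Let $h^\circ$ be a candidate minimizing $\rho(\cdot,g)$; it does not depend on the $X_i$. For every pair $(h^*,h)$ appearing in (1), the triangle inequality and Assumption 2 give
$$\rho(h^\circ,g)\le\rho(h,g)\le\rho(h^*,g)+\rho(h^*,h)\le L+\varepsilon+B\,d_{\mathcal H}(h^*,h).$$
Taking the infimum over these pairs,
$$\rho(h^\circ,g)\le L+\varepsilon+\alpha.\tag{2}$$

Suppose that $|L_{N,M}-L|>2\delta+\alpha+\varepsilon$.

- If $L_{N,M}>L$, then $\rho_M(h^\circ,g)-\rho(h^\circ,g)>2\delta$, by (2) and $\rho_M(h^\circ,g)\ge L_{N,M}$.
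- If $L_{N,M}<L$, then a candidate $h$ attaining $L_{N,M}$ has $\rho(h,g)-\rho_M(h,g)>2\delta$, because $\rho(h,g)\ge L$.

So one of at most $N+1$ fixed events occurs: the first for $h^\circ$, or the second for one of the candidates. Each has the form $\frac1M\sum_iZ_i>2\delta$, where, for a fixed hypothesis $h$ and a fixed sign,
$$Z_i=\pm\big(\mathbb I[h(X_i)\ne g(X_i)]-\rho(h,g)\big).$$
These variables are independent, have mean zero and lie in $[-1,1]$. By Lemma 1 below and the union bound, the conditional probability of failure is at most $(N+1)e^{-M\delta^2}$. Since (1) fails with probability at most $\beta(N)$, averaging over $\mathcal H_N$ proves (i).

**Part (ii).** Substitute $N+1\le CN$ and $e^{-M\delta^2}<(CN)^{-8}$ into (i).

**Part (iii).** Fix $\eta\in(0,1)$ and take $\delta=\varepsilon=\eta/4$. Eventually $\alpha(N,\varepsilon)\le\eta/4$ and $M>\frac8{\delta^2}\log(CN)$. From then on, (ii) gives
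$$\mathbb P[\,|L_{N,M}-L|>\eta\,]\le(CN)^{-7}+\beta(N)\to0.\qquad\blacksquare$$

### B.1 Supporting Lemma and Proof

**Lemma 1.** *Let $Z_1,\dots,Z_M$ be independent mean-zero random variables in $[-1,1]$, with average $\bar Z$. For every $\delta>0$, $\ \mathbb P[\bar Z>2\delta]\le e^{-M\delta^2}$.*

*Proof.* The event is empty if $\delta\ge1/2$, so let $\delta<1/2$. The products $W_\pm:=\prod_{i=1}^M(1\pm\delta Z_i)$ have positive factors, and
$$W_+W_-=\prod_{i=1}^M(1-\delta^2Z_i^2)\ge(1-\delta^2)^M.$$
If $\bar Z>2\delta$, then AM–GM gives
$$W_-\le(1-\delta\bar Z)^M\le(1-2\delta^2)^M\le(1-\delta^2)^{2M},$$
and hence $W_+\ge(1-\delta^2)^{-M}$. But $\mathbb E[W_+]=1$ by independence, so by Markov's inequality this has probability at most $(1-\delta^2)^M\le e^{-M\delta^2}$. $\blacksquare$

This completes the proof of Theorem 1.

**Remark 1.** The original derivation of (2) uses the inequality $|\min_h\rho(h,g)-\rho(h^*,g)|\le\min_h|\rho(h,g)-\rho(h^*,g)|$, with minima over candidates. That inequality fails when the candidates include both $h^*$ and a strictly better hypothesis. The conclusion is unaffected, as the one-sided chain above shows.

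### B.2 Proof of Corollary 1

Let $\gamma=L(g,\boldsymbol x_j)-L(g,\boldsymbol x_i)>0$. By Theorem 1(iii), with probability tending to $1$ both estimates are within $\gamma/3$ of their targets. On that event they are strictly ordered as claimed. $\blacksquare$

## C Verifying that the Ingredients are Needed

Neither example below is used in the proof. In both, $\mathcal X=[0,2]$, $\mathcal D_{\mathcal X}$ is uniform on $[0,1)$, $\mathcal Y=\{0,1\}$, $\boldsymbol x_0=2$ and $g\equiv0$. The space $\mathcal H=\{g,h_1,h_2,\dots\}$ carries the discrete metric, so Assumptions 1 and 2 hold with $B=1$. Every $h_k$ will have $h_k(2)=1$ and the same value of $\rho(h_k,g)$. Hence any choice of $\mathcal H_N\subseteq\{h_1,h_2,\dots\}$ satisfies Assumption 3 with $\alpha=0$ and $\beta(N)=1/(2N)$.

### C.1 Necessity of Independence

Let $h_k(x)$ be the $k$th binary digit of $x$ for $x<1$, and let $h_k(x)=1$ otherwise. Then $L=1/2$. The digits of $X_1,\dots,X_M$ are independent fair bits, so almost surely infinitely many $h_k$ vanish at all $M$ instances. If $\mathcal H_N$ could depend on the instances, we could take it to be the first $N$ such hypotheses. Then $L_{N,M}=0$ almost surely for all $M$ and $N$, and consistency would fail.

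### C.2 Necessity of an Exponential Tail Bound

Fix $p\in(0,1)$ and let $h_k$ be the indicator of $[0,p]\cup[1+1/k,2]$. Then $L=p$, and $S:=ML_{N,M}$ has the binomial distribution with parameters $(M,p)$ for every $N$. With $\varepsilon=\delta\in(0,1)$, the theorem of Cho et al. (2024) asserts that
$$\mathbb P\big[\,|S/M-p|>3\delta\,\big]\le\frac1N\qquad\text{for every positive integer }N<\tfrac12e^{M\delta^2/8}.$$
Thus any proof of that theorem also proves a binomial tail bound that is exponential in $M\delta^2$. In our proof, Lemma 1 supplies it.
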